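# The Integrality Gap of the Subtour Relaxation for the Generalized Traveling-Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In the generalized traveling-salesman problem (GTSP), a closed path from a depot must meet each of $m$ clusters of cities. We study the cut form of its subtour relaxation, for nonnegative distances that satisfy the triangular inequality. For the standard traveling-salesman problem, this relaxation has a constant integrality gap. We show that over instances with $m$ clusters and any number of cities, the worst-case gap is $\Theta(m^{1/2})$ for directed distances and $\Theta(m^{1/3})$ for symmetric distances. Our instances attaining these bounds have size doubly exponential in $m$. For infinitely many $n$, we also construct symmetric instances with $n$ cities, at most $n^2$ clusters, and gap $\Omega(\log^{5/2}n/(\log\log n)^{3/2})$. The symmetric bounds hold as well for the standard cut relaxation of the undirected group Steiner tree problem. The exact gap as a function of $n$ remains open.

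**Keywords:** Cluster, generalized traveling-salesman problem, group Steiner tree, integrality gap, subtour relaxation, triangular inequality.

## 1. Introduction

The *standard traveling-salesman problem* (TSP) asks for a cheapest closed path through all of a given set of cities. In the *generalized traveling-salesman problem* (GTSP), the path need only meet each of $m$ given clusters. A cluster may list, for example, the sites at which one customer can be served.

Lien, Ma, and Wah [1] transformed the GTSP into the TSP so that methods for the latter could be used on the former. They pointed out that their transformation loses the triangular inequality. This leaves open how much of the theory of the metric TSP carries over to the GTSP. The center of that theory is the subtour relaxation of Dantzig, Fulkerson, and Johnson [2]. Its value is within a constant factor of the optimum, both for symmetric distances [3] and for directed distances [4]. The relaxation extends directly to the GTSP: one asks for a circulation that connects the depot to every cluster. We study its *integrality gap*, the ratio of the optimum to the value of the relaxation.

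For symmetric distances, this gap is within a factor of two of the gap of the cut relaxation for the *group Steiner tree problem*. The rounding method of Garg, Konjevod, and Ravi [5], combined with tree embeddings [6], bounds it by $O(\log^2 n\log m)$ on $n$ cities. The best earlier lower bounds known to us are $\Omega(\log^2m)$ and $\Omega(\log^2n/(\log\log n)^2)$, proved by Halperin et al. [7] for instances that are trees. Zosin and Khuller [8] obtained a gap of $\Omega(\sqrt m)$ for directed Steiner *trees*, whose fractional solutions need not be circulations.

Recent polynomial-time algorithms for the group Steiner tree problem achieve the ratios $O(\log n\log m)$ [9] and $O(\log^2m)$ [10]; see also [11]. One might therefore expect the relaxation to be as good on general graphs as it is on trees.

We show that it is not. For nonnegative distances satisfying the triangular inequality, we prove the following.

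(i) In terms of $m$ alone, the worst-case gap is $\Theta(m^{1/2})$ for directed distances, which is the setting of [1], and $\Theta(m^{1/3})$ for symmetric distances (Theorems 3 and 6). The lower bounds use doubly exponentially many cities.

(ii) For infinitely many $n$, there is a symmetric instance with $n$ cities, at most $n^2$ clusters, and gap $\Omega(\log^{5/2}n/(\log\log n)^{3/2})$ (Theorem 10).

Thus the ratios of [9, 10] cannot be obtained by comparing a solution with the value of this relaxation.

Several ingredients come from earlier work. Passing from random Lipschitz functions to a Euclidean-valued Lipschitz map is familiar from extension theory [12]. Clusters generated by a branching process are used in [7], and our estimate for them is modeled on the electrical bounds for percolation on trees [13]. The fact that a short curve is nearly straight at most scales underlies the theorem of Jones [14]. We prove the versions that we need.

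## 2. Preliminaries

An instance consists of a set $V$ of $n$ nodes, a depot $r\in V$, nonempty clusters $C_1,\dots,C_m\subseteq V\setminus\{r\}$, and distances $d(u,v)\ge0$ with $d(u,v)+d(v,w)\ge d(u,w)$. It is *symmetric* if $d(u,v)=d(v,u)$ for all $u,v$. Following [1], a *g-tour* is a closed path through $r$ that meets every cluster. We write OPT for the least cost of a g-tour. Allowing repeated nodes does not change OPT.

The *subtour relaxation* minimizes $\sum_{u,v}d(u,v)x_{uv}$ over all nonnegative circulations $x$ such that

$$\sum_{u\notin S,\ v\in S}x_{uv}\ge1\qquad\text{whenever } C_i\subseteq S\subseteq V\setminus\{r\}\text{ for some } i. \tag{1}$$

We write LP for its value. To verify (1) for $C_i$, it suffices to give a random walk from $r$ to $C_i$, with any distribution, that uses each edge $e$ at most $x_e$ times in expectation.

We describe instances by networks with edge lengths, and take $d$ to be the shortest-path distance. Where needed, edges of prohibitively large length make all distances finite. In an undirected network, any edge capacities define a circulation: put the capacity of each edge on both of its orientations.

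We allow intersecting clusters, and nodes that lie in no cluster. Neither feature is essential. Adding the cluster $V\setminus\{r\}$ changes neither OPT nor LP. The I-N transformation of [1] then makes the clusters disjoint by replacing each node with replicas at distance zero. It preserves OPT, LP, and symmetry, and multiplies $n$ by at most $m+1$.

For a symmetric instance, the group Steiner tree problem asks for a cheapest tree containing $r$ and meeting every cluster. Its cut relaxation requires undirected capacity at least one across each cut in (1). That relaxation has value $\mathrm{LP}/2$, and the optimal tree costs between $\mathrm{OPT}/2$ and OPT. All our symmetric bounds therefore apply to it.

## 3. The bounds

We first bound the gap in terms of $m$. We then give one network whose directed and undirected versions attain the two bounds. Finally, we give a multiscale construction for the bound in terms of $n$. Notation introduced in a subsection is local to it.

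### 3.1. The upper bounds.

Let $x$ be an optimal solution of the relaxation, and let $Z=\mathrm{LP}$. For $f:V\to\mathbb R$, define

$$\mathrm{TV}(f)=\sum_{u,v}x_{uv}\,|f(u)-f(v)|.$$

Let $\rho(v)=d(r,v)+d(v,r)$. Lemma 1 records what we need from the constraints.

**Lemma 1.** *If $f\ge\beta$ on some cluster, then $\mathrm{TV}(f)\ge2(\beta-f(r))$. Also, $\mathrm{TV}(\rho)\le4Z$.*

**Proof.** For $f(r)<\theta<\beta$, at least one unit of flow enters the set $\{f>\theta\}$, and the same amount leaves it. Integrating over $\theta$ gives the first statement.

Since $x$ is a circulation, the increases and the decreases of any function contribute equally to TV. Along an edge, $d(r,\cdot)$ increases by at most the edge's length, and $d(\cdot,r)$ decreases by at most that length. Each of these functions therefore has TV at most $2Z$. ∎

In particular, every cluster contains a node with $\rho\le2Z$. If $Z=0$, then $\mathrm{OPT}=0$, so we assume that $Z>0$.

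Lemma 2 shows that one closed walk of cost $O(Z)$ can meet many clusters.

**Lemma 2.** *Let $I$ index $k\ge1$ of the clusters. Let $q$ be the largest number of these clusters met by a closed walk through $r$ of cost at most $9Z$. Then $k\le40q^2$. If the instance is symmetric, then $k\le24q^{3/2}$.*

**Proof.** We have $q\ge1$. Call a node *near* if $\rho\le4Z$, and for $i\in I$ let $C_i'$ be the set of near nodes of $C_i$.

A walk of length $\ell$ meets at most $q(1+\ell/Z)$ of the sets $C_i'$. Indeed, its nodes can be covered by at most $1+\ell/Z$ subwalks of length at most $Z$. After a subwalk is trimmed to start and end at near nodes, it extends to a closed walk through $r$ of cost at most $9Z$.

Put $\kappa=2q/Z$. For $A\subseteq I$, define

$$U_A(v)=\max_W\Big(|\{i\in A: W\text{ meets }C_i'\}|-\kappa\cdot\mathrm{length}(W)\Big),$$

where $W$ ranges over all walks starting at $v$. The one-node walk shows that $U_A(v)\ge0$. A maximizing walk thus has a length $\ell$ with $\kappa\ell\le q(1+\ell/Z)$. Hence $\ell\le Z$, and the walk meets at most $2q$ of the sets $C_i'$. Prepending an edge to a walk shows that

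$$U_A(u)\ge U_A(v)-\kappa d(u,v). \tag{2}$$

Now choose $A$ uniformly at random. Let $\varepsilon_i=1$ if $i\in A$ and $\varepsilon_i=-1$ otherwise, and define

$$\psi_i(v)=2\,\mathbb E[\varepsilon_iU_A(v)]=\mathbb E\big[U_{A\cup\{i\}}(v)-U_{A\setminus\{i\}}(v)\big].$$

Then $0\le\psi_i\le1$, and $\psi_i=1$ on $C_i'$. Removing $i$ from $A$ can lower $U_A(v)$ only if a fixed maximizing walk meets $C_i'$. Therefore,

$$\sum_{i\in I}\psi_i(v)=2\,\mathbb E\sum_{i\in A}\big(U_A(v)-U_{A\setminus\{i\}}(v)\big)\le4q. \tag{3}$$

The function $\psi_i^2+\rho/(4Z)$ is at least one on $C_i$. Lemma 1 gives $\mathrm{TV}(\psi_i^2)\ge1-2\psi_i(r)^2$, and so

$$\sum_{i\in I}\mathrm{TV}(\psi_i^2)\ge k-8q. \tag{4}$$

We bound this sum from above in two cases.

*Case 1. The instance is symmetric.*

By (2), $|U_A(u)-U_A(v)|\le\kappa d(u,v)$. The $\varepsilon_i$ are orthonormal, so Bessel's inequality gives $\|\psi(u)-\psi(v)\|_2\le2\kappa d(u,v)$. By (3), $\|\psi(u)+\psi(v)\|_2\le4\sqrt q$. By the Cauchy–Schwarz inequality, the sum in (4) is at most $8\sqrt q\,\kappa Z=16q^{3/2}$. Hence $k\le24q^{3/2}$.

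*Case 2. The instance is arbitrary.*

By (2), the random variable $Y_{uv}=\kappa d(u,v)+U_A(u)-U_A(v)$ is nonnegative. For every $i$,

$$|\psi_i(u)-\psi_i(v)|=2\,|\mathbb E[\varepsilon_iY_{uv}]|\le2\,\mathbb EY_{uv}.$$

With (3), this gives $\sum_i|\psi_i(u)^2-\psi_i(v)^2|\le16q\,\mathbb EY_{uv}$. Since $x$ is a circulation, $\sum_{u,v} x_{uv}Y_{uv}=\kappa Z=2q$. The sum in (4) is thus at most $32q^2$. Hence $k\le40q^2$. ∎

**Theorem 3.** *Every instance satisfies $\mathrm{OPT}\le117\,m^{1/2}\,\mathrm{LP}$. Every symmetric instance satisfies $\mathrm{OPT}\le225\,m^{1/3}\,\mathrm{LP}$.*

**Proof.** Apply Lemma 2 repeatedly to the $k$ clusters not yet met, and concatenate the walks. Each round costs at most $9Z$. By concavity, it reduces $k^{1/2}$ by at least $q/(2k^{1/2})>1/13$. In the symmetric case, it reduces $k^{1/3}$ by at least $q/(3k^{2/3})>1/25$. ∎

### 3.2. The counter construction.

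We build a network with one cyclic coordinate per cluster. A single circulation has enough capacity to advance any one coordinate at full speed. Auxiliary bounded counters prevent a walk from advancing many coordinates quickly at the same time.

Let $m\ge2$ and $N=2^m$. For $\sigma\in\{-1,1\}^m$ and $S\subseteq\{1,\dots,m\}$, let $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. Let $\chi(\sigma)$ be the vector $(\chi_S(\sigma))_{|S|\ge2}$.

For $k=0,1,2,3$, let $Q_k$ be the set of integer vectors $z=(z_S)_{|S|\ge2}$ with $\|z\|_\infty\le W-kN$. Choose the integer $W$ so large that $|Q_3|\ge|Q_0|/2$. Let $K$ be a multiple of $N$ with $K\ge\max(30m,\,2mNW)$.

Besides $r$, the network has the $\nu=K^m|Q_0|$ nodes $(y,z)\in\mathbb Z_K^m\times Q_0$. For each $\sigma$, there is an edge of length one and *label* $\sigma$ from $(y,z)$ to $(y+\sigma,\,z+\chi(\sigma))$, whenever the latter is a node. The cluster $C_i$ consists of the nodes with $y_i=0$.

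For $y\in\mathbb Z_K^m$, list the cyclic distances of its coordinates from zero as $a_1\le\dots\le a_m$. Call $y$ *spread* if $a_p\ge pK/(30m)$ for all $p$. For uniform $y$, the $p$th condition fails with probability at most

$$\binom mp\Big(\frac p{15m}+\frac1K\Big)^p\le\binom mp\Big(\frac p{10m}\Big)^p\le\Big(\frac e{10}\Big)^p.$$

Thus at least half of all $y$ are spread. An *entry* is a node $(y,z)$ with $y$ spread and $z\in Q_3$. There are at least $\nu/4$ entries. Join $r$ to each entry by edges of length $K$ in both directions.

This is the *directed network*. Ignoring directions gives the *undirected network*.

**Lemma 4.** *Both networks satisfy $\mathrm{LP}\le10K$.*

**Proof.** It suffices to treat the directed network. Send one unit of flow from $r$ to the entries and back, divided equally among them. This costs $2K$.

From each node with $z\in Q_1$, apply all $N$ labels in a fixed order. The resulting walk stays in the network. It is closed because $\sum_\sigma\chi_S(\sigma)=0$ for $S\ne\emptyset$. Put flow $\theta=8K/(N\nu)$ on each such walk, at total cost at most $8K$. Every labeled edge whose tail has $z\in Q_2$ lies on one of these walks, as we see by undoing the preceding labels.

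Fix $i$. Go from $r$ to a uniformly random entry, and apply the $N/2$ labels with $\sigma_i=1$ in a fixed cyclic order. Every full round restores $z$, so $z$ stays in $Q_2$. Every step increases $y_i$ by one, so $C_i$ is reached within $K$ steps.

A given label occurs at most $2K/N$ times in these steps. At each occurrence, the current node is a fixed translate of the entry, and so equals a given node with probability at most $4/\nu$. Each labeled edge is therefore used at most $\theta$ times in expectation. This proves (1). ∎

Lemma 5 limits how quickly a walk can change $y$.

**Lemma 5.** *Consider a walk of $t$ steps that avoids $r$, and let $\Delta\in\mathbb Z^m$ be its change in $y$, not reduced modulo $K$. In the directed network, $\|\Delta\|_1\le t+2NW$. In the undirected network, $\|\Delta\|_2\le\sqrt3\,(t+2NW)$.*

**Proof.** Let $c_\sigma$ be the number of forward uses of the label $\sigma$ minus the number of backward uses, and let $\hat c_S=\sum_\sigma c_\sigma\chi_S(\sigma)$. Then $\hat c_{\{i\}}=\Delta_i$. For $|S|\ge2$, $\hat c_S$ is the change in $z_S$, so $|\hat c_S|\le2W$. Fourier inversion gives

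$$\big|Nc_\sigma-\hat c_\emptyset-\langle\Delta,\sigma\rangle\big|\le2NW. \tag{5}$$

In the directed network, $c_\sigma\ge0$ and $\hat c_\emptyset=t$. Choosing $\sigma$ with $\langle\Delta,\sigma\rangle=-\|\Delta\|_1$ proves the first bound.

In the undirected network, $t\ge\sum_\sigma|c_\sigma|$. Let $X=\langle\Delta,\sigma\rangle$ for uniform $\sigma$. By (5) and the symmetry of $X$,

$$t+2NW\ge\mathbb E|\hat c_\emptyset+X|\ge\mathbb E|X|\ge\|\Delta\|_2/\sqrt3.$$

The last step is Khintchine's inequality, which follows from $\mathbb EX^2=\|\Delta\|_2^2$, $\mathbb EX^4\le3\|\Delta\|_2^4$, and Hölder's inequality. ∎

**Theorem 6.** *The worst-case gap over all instances with $m$ clusters is $\Theta(m^{1/2})$. Over symmetric instances with $m$ clusters, it is $\Theta(m^{1/3})$.*

**Proof.** Theorem 3 gives the upper bounds. For the lower bounds, split a closed walk that meets every cluster into excursions from $r$. Consider an excursion that uses $t$ labeled edges and meets $p$ clusters. Write its cost as $t+2K=cK$, so that $c\ge2$.

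Starting at its entry, cut the excursion at its first visit to each cluster, and discard the part after the last such visit. This leaves at most $m$ segments. Let $D_i$ be the sum of $|\Delta_i|$ over these segments. If $C_i$ is met, then $D_i$ is at least the initial distance of $y_i$ from zero. Since the entry is spread,

$$\|D\|_1\ge\frac K{30m}\cdot\frac{p^2}2,\qquad \|D\|_2\ge\frac K{30m}\cdot\frac{p^{3/2}}{\sqrt3}.$$

Apply Lemma 5 to each segment, and recall that $2mNW\le K$. In the directed network we get $\|D\|_1\le cK$, so $p\le(60mc)^{1/2}\le(60m)^{1/2}c$. In the undirected network we get $\|D\|_2\le\sqrt3\,cK$, so $p\le(90mc)^{2/3}\le(90m)^{2/3}c$.

The numbers $p$ sum to at least $m$ over all excursions. Hence $\mathrm{OPT}\ge K(m/60)^{1/2}$ in the directed network, and $\mathrm{OPT}\ge Km^{1/3}/21$ in the undirected network. Lemma 4 completes the proof. ∎

Theorem 6 restricts transformations of the kind studied in [1]. Suppose that a GTSP instance $G$ is transformed into a TSP instance $G''$ satisfying the triangular inequality, and that every tour of $G''$ yields a g-tour of $G$ of no greater cost. By [4], there is an absolute constant $c_0$ with

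$$\mathrm{OPT}(G)\le\mathrm{OPT}(G'')\le c_0\,\mathrm{LP}(G'').$$

In the worst case, such a transformation must therefore increase the cost of fractional solutions by a factor of $\Omega(\sqrt m)$, however large $G''$ is.

### 3.3. The multiscale construction.

We now attach $H$ counters to a square grid, one for each of $H$ scales. Walking around a square at the appropriate scale advances one counter and restores the others. We shall see that one set of capacities supports these motions at all scales, whereas a single walk must be slow at most scales.

Let $H\ge18$ be even, and put

$$M=H^2,\qquad B=M^3,\qquad h_j=B^{j-1},\qquad T=h_{H+2}.$$

Define $R:\mathbb Z\to\mathbb Z$ by

$$R(a)=\min(a,\,M,\,M^2-a)\quad(0\le a\le M^2),\qquad R(a+M^2)=-R(a).$$

Then $R$ has period $2M^2$, $|R|\le M$, and $|R(a+1)-R(a)|\le1$.

The undirected network $\Gamma$ has the nodes

$$(s,t,w_1,\dots,w_H)\in(\mathbb Z_{h_{H+1}})^2\times(\mathbb Z_{4M^7})^H.$$

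Their number is $\nu=(4M^{13})^H$. The edges are defined as follows.

(i) A *move* changes $s$ or $t$ by $\pm1$. For $1\le j\le H$, it is a *$j$-crossing* if it changes $\lfloor s/h_j\rfloor$ or $\lfloor t/h_j\rfloor$. These changes are computed before reduction modulo $h_{H+1}$.

(ii) For odd $j$, the move adds to $w_j$ the product of $R(\lfloor s/h_j\rfloor)$ and the change in $\lfloor t/h_j\rfloor$. For even $j$, the same rule holds with $s$ and $t$ exchanged.

(iii) The length of the move is $1+\sum_j h_j/H$, summed over those $j$ for which it is a $j$-crossing.

These rules are well defined because $2M^2h_j$ divides $h_{H+1}$. Each of the four moves permutes the nodes, and opposite moves are inverse to each other. There are $2\nu$ edges. A fraction $1/h_j$ of them are $j$-crossings, so their average length is two.

The *letter* of a counter value $w\in\{0,\dots,4M^7-1\}$ is $\lfloor w/(2M^4)\rfloor$. There are $2B$ letters. The *word* of a node lists the letters of $w_H,\dots,w_1$, in this order. A *$j$-prefix* lists those of $w_H,\dots,w_j$, and has *weight*

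$$\pi_j=B^{-(H-j+1)}=h_{j+1}/T.$$

The $(H+1)$-prefix is empty and has weight one.

We define random sets $Y_k$ of words of length $k$. The set $Y_0$ contains only the empty word. For $k\ge1$, let $Y_k=aY'\cup bY''$, where $a,b$ are uniformly random distinct letters, and $Y',Y''$ are copies of $Y_{k-1}$ independent of each other and of $a,b$. Put $Y=Y_H$, and let $C(Y)$ be the set of nodes whose word lies in $Y$.

Lemma 7 shows that uniform capacities serve every possible cluster $C(Y)$.

**Lemma 7.** *For every outcome of $Y$, there is a random walk in $\Gamma$ that ends in $C(Y)$, starts at any given node with probability at most $2/\nu$, and uses each edge at most $128T/\nu$ times in expectation.*

**Proof.** The *$j$-loop* at $(s,t)$ runs around the square with lower left corner $(s,t)$ and side $M^2h_j$. Its side is a multiple of $2M^2h_i$ for every $i<j$. The contributions of opposite sides to such a counter $w_i$ therefore cancel. The loop changes $w_j$ by $\pm2M^2R(a)$, where $a=\lfloor s/h_j\rfloor$ for odd $j$ and $a=\lfloor t/h_j\rfloor$ for even $j$.

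Choose a uniform node $v$ and, independently, a uniform word $y\in Y$. Reject the choice if one of the following holds for some $j$.

(a) For the $j$-loop at $v$, we have $|R(a)|<M$.

(b) We have $j<H$, and the $j$-loop at $v$ contains a $(j+1)$-crossing.

(c) We have $j\ge2$, and $w_{j-1}(v)$ is within cyclic distance $2M^6$ of a value whose letter is *reserved*. Here the reserved letters are the letters for $w_{j-1}$ in those words of $Y$ that have the same $(j+1)$-prefix as $y$.

For each $j$, events (a) and (b) each have probability at most $2/M$. There are at most four reserved letters, so (c) has probability at most $4(2M^4+4M^6)/(4M^7)\le5/M$. The total rejection probability is at most $9H/M\le1/2$.

For an accepted choice, perform stages $j=H,\dots,1$, starting from $v$. In stage $j$, orient the $j$-loop so that it adds $2M^3$ to $w_j$. Repeat it $cM$ times, with $0\le c<2B$ chosen so that $w_j$ acquires the letter prescribed by $y$. By (b), higher counters never change during this stage, and lower counters are restored after every loop. The walk thus ends in $C(Y)$.

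We first estimate loads without conditioning on acceptance, counting a rejected choice as no walk. At the start of stage $j$, the current node is obtained from $v$ by replacing its first $H-j$ letters by those of $y$. The grid position and all residues modulo $2M^4$ are kept. Any given node therefore occurs with probability at most

$$(2B)^{H-j}\,2^{-(H-j)}/\nu=B^{H-j}/\nu.$$

The stage has at most $2B\cdot M\cdot4M^2h_j=8h_{j+2}$ steps. For a fixed step number and a fixed orientation, the current node is the image of the stage's starting node under a fixed permutation. Summing over step numbers and both orientations, the expected number of departures from a given node in stage $j$ is at most $16h_{j+2}B^{H-j}/\nu=16T/\nu$.

Within a $j$-loop, $w_{j-1}$ changes at most $2M^5$ times, each time by at most $M$. By (c), it never has a reserved letter during stage $j$. Hence, for a node visited in stage $j$, the longest prefix of its word shared with a word of $Y$ has length $H-j$ or $H-j+1$. Each node can thus be visited in at most two stages.

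An edge has two endpoints, so its expected load is at most $64T/\nu$. Conditioning on acceptance at most doubles all probabilities. ∎

Lemma 8 shows that the words seen by one walk can be covered cheaply at most scales.

**Lemma 8.** *Let $X$ be the set of words of the nodes on a walk in $\Gamma$ of length at most $T$. For each odd $j<H$, there is a family $\Pi_j$ of $j$-prefixes and $(j+1)$-prefixes such that every word of $X$ begins with a member of $\Pi_j$. The total weights $\mu_j$ of these families satisfy $\sum_j\mu_j=O(\sqrt H)$.*

**Proof.** The walk has at most $T$ steps, and at most $TH/h_i$ of them are $i$-crossings. Add idle steps to obtain exactly $T$ steps, and lift all coordinates to the integers.

For $1\le k\le H+2$, divide time into consecutive intervals of $h_k$ steps. Let $V_k\in\mathbb R^2$ be the average change of $(s,t)$ per step in the interval containing the current step. Write $\mathbb E$ for the average over all steps. The partitions are nested, so the functions $V_k-V_{k+1}$ are orthogonal, and $\sum_k\mathbb E|V_k-V_{k+1}|^2\le1$. With $\delta_j=(\mathbb E|V_j-V_{j+3}|^2)^{1/2}$, it follows that

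$$\sum_{j\text{ odd}}\delta_j^2\le2,\qquad\sum_{j\text{ odd}}\delta_j\le\sqrt H. \tag{6}$$

Fix an odd $j$, and call the intervals of $h_{j+3}$ steps *blocks*. On a block, $V_{j+3}$ is a constant vector $(\alpha,\beta)$. Give the block the *type* $i=j$ if $|\beta|\le|\alpha|$, and the type $i=j+1$ otherwise.

*Claim 1. On a block of type $i$, there is a function $g$ of time, with $|g|\le2M^3$, such that the total variation of $w_i-g$ is at most*

$$\sum_k\big(2M\,|V_i-V_{j+3}|+n_k+3\big).$$

*Here $k$ ranges over the intervals of $h_i$ steps in the block, $V_i$ is evaluated on interval $k$, and $n_k$ is the number of $i$-crossings in that interval.*

We treat $i=j$; the other case follows by exchanging $s$ and $t$. Choose $\lambda\in[-1,1]$ with $\beta=\lambda\alpha$. Let $(s_k,t_k)$ be the value of $(s,t)/h_i$ at the start of interval $k$, and put

$$a_k=\lfloor s_k\rfloor,\qquad b_k=\lfloor t_k\rfloor,\qquad e_k=(b_k-t_k)-\lambda(a_k-s_k),$$

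$$u_k=(t_{k+1}-t_k)-\lambda(s_{k+1}-s_k).$$

Then $|a_{k+1}-a_k|\le1$, $|e_k|\le2$, $|u_k|\le2|V_i-V_{j+3}|$, and

$$b_{k+1}-b_k=\lambda(a_{k+1}-a_k)+u_k+e_{k+1}-e_k. \tag{7}$$

Define $F$ by $F(0)=0$ and $F(a+1)-F(a)=R(a)$. It is periodic, with $0\le F\le M^3$. During interval $k$, set

$$g=\lambda F(a_k)+R(a_k)e_k+R(a_k)\big(\lfloor t/h_i\rfloor-b_k\big).$$

Then $|g|\le M^3+3M\le2M^3$. Within the interval, $\lfloor s/h_i\rfloor$ stays within one of $a_k$. Thus $w_i-g$ changes only at $i$-crossings, and by at most one at each. When the index advances from $k$ to $k+1$, equation (7) shows that $w_i-g$ changes further by

$$R(a_k)u_k+\lambda\big[R(a_k)(a_{k+1}-a_k)-F(a_{k+1})+F(a_k)\big]+\big[R(a_k)-R(a_{k+1})\big]e_{k+1}.$$

The three terms have absolute values at most $M|u_k|$, $1$, and $2$. This proves the claim.

*Claim 2. The family $\Pi_j$ can be chosen with $\mu_j\le16\delta_j+O(1/H)$.*

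Fix $i\in\{j,j+1\}$. Since $\mathbb E|V_i-V_{j+3}|\le\delta_j$, the variations in Claim 1, summed over all blocks of type $i$, are at most

$$\Lambda_i=(T/h_i)(2M\delta_j+H+3).$$

Cut these blocks into pieces by the following rules, ignoring any rule that refers to an index above $H$.

- Cut greedily so that $w_i-g$ ranges over an interval of length at most $M^4$ on each piece. This takes at most $\Lambda_i/M^4$ cuts.
- Cut at every $M^3$th $(i+1)$-crossing. This takes at most $TH/h_{i+2}$ cuts.
- Cut at every $(i+2)$-crossing. This takes at most $TH/h_{i+2}$ cuts.

On each piece, $w_i$ and $w_{i+1}$ range over intervals of length at most $2M^4$, and all higher counters are constant. A piece therefore sees at most four $i$-prefixes. Put all of them in $\Pi_j$. Since $\pi_i=M^3h_i/T$, their total weight is at most

$$4\pi_i\Big(\frac T{h_{j+3}}+\frac{\Lambda_i}{M^4}+\frac{2TH}{h_{i+2}}\Big)\le4\Big(\frac1B+2\delta_j+\frac{H+3}M+\frac{2H}B\Big)=8\delta_j+O(1/H).$$

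Summing over the two types proves the claim. The lemma now follows from (6). ∎

Lemma 9 turns these covers into a bound on the probability of meeting a random cluster.

**Lemma 9.** *There is an absolute constant $c_1$ such that any fixed walk in $\Gamma$ of length at most $T$ meets $C(Y)$ with probability at most $\eta=c_1H^{-3/2}$.*

**Proof.** Let $X$ be as in Lemma 8. For a $j$-prefix $\omega$, let $p(\omega)$ be the probability that $\omega Y_{j-1}$ intersects $X$. We must bound $p(\emptyset)$. Let $\varphi(p)=p+p^2/8$, and define

$$P_j=\pi_j\sum_\omega\varphi(p(\omega)),\qquad E_j=\pi_j\sum_\omega p(\omega)^2,$$

where both sums range over the $j$-prefixes.

Consider a $(j+1)$-prefix with value $p$, and let $p_a$ be the values of its $2B$ extensions by one letter. With $S=\sum_a p_a$ and $Q=\sum_a p_a^2$, the definition of $Y_j$ gives

$$p=\frac SB-\frac{S^2-Q}{2B(2B-1)}.$$

Since $8B\le2B(2B-1)$ and $p\le S/B$, we obtain

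$$\frac1B\sum_a\varphi(p_a)=p+\frac{S^2-Q}{2B(2B-1)}+\frac Q{8B}\ge p+\frac{p^2}4=\varphi(p)+\frac{p^2}8.$$

Summing over all $(j+1)$-prefixes gives

$$P_j\ge P_{j+1}+E_{j+1}/8. \tag{8}$$

Now let $j$ be odd, with $3\le j<H$. If a $(j+1)$-prefix is not in $\Pi_j$, then all its extensions of positive value are. Writing $\pi(\omega)$ for the weight of $\omega$, we therefore have

$$P_{j+1}\le\sum_{\omega\in\Pi_j}\pi(\omega)\varphi(p(\omega))\le2\sum_{\omega\in\Pi_j}\pi(\omega)p(\omega).$$

Hence $P_{j+1}\le2\mu_j$, and by the Cauchy–Schwarz inequality, $P_{j+1}^2\le4\mu_j(E_j+E_{j+1})$. Two applications of (8) give $P_{j-1}\ge P_{j+1}+P_{j+1}^2/(32\mu_j)$. All the $P_j$ are positive because $X$ is nonempty, so

$$\frac1{P_{j+1}}-\frac1{P_{j-1}}\ge\frac1{32\mu_j+P_{j+1}}\ge\frac1{34\mu_j}.$$

Sum this over $j=3,5,\dots,H-1$. Using $p(\emptyset)\le P_{H+1}\le P_H$, the Cauchy–Schwarz inequality, and Lemma 8, we conclude that

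$$\frac1{p(\emptyset)}\ge\frac{(H/2-1)^2}{34\sum_j\mu_j}=\Omega(H^{3/2}).\qquad∎$$

Theorem 10 gains one more logarithmic factor by using many copies of $\Gamma$ and many random clusters.

**Theorem 10.** *For infinitely many $n$, there is a symmetric instance with $n$ nodes and at most $n^2$ clusters for which*

$$\frac{\mathrm{OPT}}{\mathrm{LP}}=\Omega\!\left(\frac{\log^{5/2}n}{(\log\log n)^{3/2}}\right).$$

**Proof.** Let $H$ be large. Take $\nu$ disjoint copies of $\Gamma$, and join a depot $r$ to every node by an edge of length $T$. Thus $n=\nu^2+1$.

Generate $m=\nu^4$ clusters independently, as follows. For each cluster, make each copy *active* independently with probability $1/2$. The cluster is the union of independent sets $C(Y)$, one in each active copy.

By Hoeffding's inequality, every cluster has at least $\nu/4$ active copies, except with probability at most $\nu^4e^{-\nu/8}$. In that case, give capacity $512T/\nu^2$ to each edge of each copy, and capacity $8/\nu^2$ to each edge at $r$. To reach a cluster from $r$, choose one of its active copies uniformly and follow the walk of Lemma 7. This verifies (1). The copies have $2\nu^2$ edges in total, of average length two, and there are $\nu^2$ edges at $r$. Hence $\mathrm{LP}=O(T)$.

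Let $\gamma=(\log_2\nu)/\eta$, and fix a closed walk through $r$ of cost at most $\gamma T$. An excursion that travels a length $\ell$ inside a copy costs $2T+\ell$. Its nodes other than $r$ can be covered by at most $1+\ell/T$ walks of length at most $T$. If $\gamma_b$ is the total number of these walks in copy $b$, then $\sum_b\gamma_b\le\gamma$.

By Lemma 9, the closed walk misses a given random cluster with probability at least

$$\prod_b\Big(1-\tfrac12\min(1,\eta\gamma_b)\Big)\ge\prod_b2^{-\eta\gamma_b}\ge\frac1\nu.$$

It therefore meets all $m$ clusters with probability at most $e^{-\nu^3}$.

Every edge has length at least one, so there are at most $n^{\gamma T+1}$ closed walks through $r$ of cost at most $\gamma T$. Since $\gamma\le\nu$ and $T\le\nu$, this number is $\exp(O(\nu^2\log\nu))$. With probability tending to one, none of these walks meets every cluster.

Some outcome thus has both $\mathrm{LP}=O(T)$ and $\mathrm{OPT}>\gamma T$. Its gap is $\Omega(H^{3/2}\log n)$. Finally, $\log n=\Theta(H\log H)$, so $H=\Theta(\log n/\log\log n)$. ∎

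## 4. Summary

For nonnegative distances satisfying the triangular inequality, the relaxation (1) has worst-case gap $\Theta(m^{1/2})$ on directed instances with $m$ clusters, and $\Theta(m^{1/3})$ on symmetric ones, when the number of cities is unrestricted. With $n$ cities and polynomially many clusters, the symmetric gap can be as large as $\Omega(\log^{5/2}n/(\log\log n)^{3/2})$. The corresponding upper bound from [5, 6] is $O(\log^3n)$. We have not determined the exponent between $5/2$ and $3$.
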